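# On a variational principle for almost Lipschitz stability of solution sets in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a bounded lower semicontinuous objective on a closed subset of a Banach space, with values in a finite-dimensional space ordered by a solid cone. After adding one function with an arbitrarily small Lipschitz constant, the problem has uniformly weak sharp solutions. Moreover, under data perturbations of size $\delta$ that retain the domination property, its whole solution set moves by $O(\delta\log^p(1/\delta))$ for every $p>1$. The exponent $1$ is critical for every number $m\ge2$ of objectives: for some continuous problems on compact sets no $p<1$ can be achieved, and for $m\geq3$ neither can $p=1$. Lipschitz stability can be out of reach even for a linear objective on a compact subset of $\mathbb R^3$.

**Keywords:** vector optimization, variational principle, weak sharp solutions, stability.

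## 1. Introduction

Throughout, $A$ is a nonempty closed subset of a Banach space $X$. The normed space $Y\ne\{0\}$ is ordered by a closed convex pointed cone $\mathcal K$ with nonempty interior, and $y\le y'$ means $y'-y\in\mathcal K$. For $h:A\to Y$, the symbol $(A,h)$ stands for the problem
$$\mathcal K-\min h(x)\quad\text{subject to }x\in A .$$
A point $x\in A$ is a *solution* if $z\in A$ and $h(z)\le h(x)$ imply $h(z)=h(x)$. We write $S(A,h)$ for the solution set and $E(A,h)$ for its image, the set of *efficient points*. The *domination property* (DP) says that every $z\in A$ satisfies $h(x)\le h(z)$ for some solution $x$.

Bednarczuk (2007) obtained Lipschitz estimates for these sets from (DP) and from weak sharpness with one constant for all efficient points. Related sharpness properties of linear objectives are studied by Deng and Yang (2004) and Han (2026). It is natural to ask how far a general problem is from such behaviour.

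For $Y=\mathbb R$ the principle of Ekeland (1974) gives the answer. Adding a small multiple of a distance function creates a sharp minimum, which is Lipschitz stable. Vector versions of the principle (Tammer, 1992; Bednarczuk and Zagrodny, 2009) produce one efficient point, and the density theorems of Rocca (2021) give well-posedness at one efficient point. The parametric principles of Georgiev (2005) and Deville and Procházka (2009) concern convex functions and let the perturbation depend on the parameter. These results do not estimate the motion of the whole solution set.

Here we determine, up to iterated logarithms, how stable that set can be made in general. Section 2 localizes the approximate minimizers of a family of scalar functions by a single perturbation. Section 3 deduces weak sharpness and stability with modulus
$$\omega(\delta)=\delta\,\log(1/\delta)\,\bigl(\log\log(1/\delta)\bigr)^3$$
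for lower semicontinuous objectives whose range has finite box dimension. No convexity, smoothness or compactness of $A$ is needed. Section 4 shows that the power of $\log(1/\delta)$ cannot be lowered once there are two objectives.

## 2. Approximate minimizers of families of functions

Balls $B(x,r)$ are open. A metric space has *finite box dimension* if, for some $C,D$ and all $\delta\in(0,1]$, it can be covered by at most $C\delta^{-D}$ balls of radius $\delta$. Bounded subsets of finite-dimensional spaces have this property.

We need a weighted form of Lemma 4.2(b) of Spiro (2024). Given a reflexive relation $\to$, call a set *independent* if $s\to t$ holds for no two distinct elements of it.

**Lemma 1** *Let $\to$ be a reflexive relation and $\nu$ a finite nonnegative measure on a finite set $U$. There is an independent $R\subset U$ with*
$$\nu\{t\in U:\ s\to t\text{ for some }s\in R\}\ge\nu(U)/2 .$$

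*Proof.* Put $O_s=\{t:s\to t\}$ and $I_s=\{t:t\to s\}$. Since $\sum_s\nu(s)(\nu(O_s)-\nu(I_s))=0$, some $s$ has $\nu(O_s)\ge\nu(I_s)$. Put $s$ into $R$, delete $O_s\cup I_s$, and repeat on the remaining set. At each step, at least half of the deleted mass is reached from the chosen point. ∎

**Proposition 1** *Let $T$ be a nonempty metric space of finite box dimension. Let $F_t:A\to\mathbb R$, $t\in T$, be bounded below, with $\sup_A|F_t-F_{t'}|\le d(t,t')$. For every $\varepsilon>0$ there are an $\varepsilon$-Lipschitz function $g:X\to[0,\varepsilon]$ and constants $C,\delta_0>0$ with the following property. Put*
$$Z_t(\delta)=\{z\in A:\ F_t(z)+g(z)\le\inf\nolimits_A(F_t+g)+\delta\}.$$
*For each $\delta\in(0,\delta_0]$ there are a finite set $P\subset T$ and points $x_s\in A$, $s\in P$, such that*

(a) *$Z_t(\delta)\subset\bigcup_{s\in P}B(x_s,C\omega(\delta))$ for every $t\in T$;*

(b) *$Z_s(\delta)\subset B(x_s,C\omega(\delta))$ for every $s\in P$.*

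Thus every ball of the cover contains all the approximate minimizers of some member of the family. As in Borwein and Preiss (1987), $g$ is a sum of perturbations at decreasing scales. We control their total slope by the multiplicative weights method (see Arora, Hazan and Kale, 2012).

*Proof.* For $k\ge k_0$ put
$$\eta_k=4^{-k},\quad a_k=k\log^2k,\quad r_k=a_k\eta_k,\quad H_k=3\lceil k\log k\rceil,\quad \rho_k=r_k\log_4(1+H_k).$$
The integer $k_0$ will be large. In particular, $r_{k+1}\le r_k/3$. The constants $C_1,C_2,C_3$ below do not depend on $k_0$.

For each $k\ge1$ take a $4^{-k}$-net of $T$ with at most $C_1^k$ points. Let $\mu$ be the sum over $k$ of $2^{-k}$ times the uniform probability measure on that net. Then every closed ball of radius $\eta_k$ in $T$ has measure at least $(2C_1)^{-k}$.

We shall construct functions $w_k:X\to[0,H_k\eta_k]$. Write
$$g_k=\sum_{k_0\le i<k}w_i,\qquad V_k(t)=\inf_A(F_t+g_k),\qquad \lambda_k=\frac{V_{k+1}-V_k}{\eta_k},\qquad\Lambda_k=\sum_{k_0\le i\le k}\lambda_i .$$
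Then $0\le\lambda_k\le H_k$, and $\lambda_k$ is $(2/\eta_k)$-Lipschitz on $T$. We also construct increasing finite sets $P_k\subset T$, starting from $P_{k_0-1}=\emptyset$, and points $x^k_s\in A$, $s\in P_k$. These points will be at mutual distances at least $3r_k$, and will satisfy
$$z\in A,\quad F_s(z)+g_{k+1}(z)\le V_{k+1}(s)+\eta_k\quad\Longrightarrow\quad z\in B(x_s^k,r_k).\tag{1}$$

*Step 1: construction at scale $k$.* Take a finite $\eta_k$-net $T_k\supset P_{k-1}$ and a map $\pi:T\to T_k$ with $d(t,\pi t)\le\eta_k$. Let $\theta=2^{1/6}$, and let $\nu$ be the image of the measure $\theta^{\Lambda_{k-1}}\mu$ under $\pi$. For $t\in T_k$ put
$$G_t=(F_t+g_k-V_k(t))/\eta_k\ge0 .$$
Choose $x_t^k\in A$ with $G_t(x_t^k)\le1$, and define
$$\psi_t(z)=4^{\|z-x_t^k\|/r_k}-1,\qquad s\to t\iff\inf_A(G_t+\psi_s)<3 .$$
This relation is reflexive.

The set $R_0=P_{k-1}$ is independent. Indeed, (1) at scale $k-1$ shows that $\{G_t\le4\}\subset B(x_t^{k-1},r_{k-1})$ for $t\in R_0$. If $s,t\in R_0$ and $s\to t$, this gives $\|x_s^{k-1}-x_t^{k-1}\|<2r_{k-1}+r_k$, so $s=t$. The same inclusion shows that the points $x_t^k$, $t\in R_0$, are at mutual distances at least $r_{k-1}\ge3r_k$.

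Let $J=H_k/3-1$. Once $R_0,\dots,R_j$ are chosen, put
$$W_j=\min\{3i+\psi_s:\ 0\le i\le j,\ s\in R_i\},$$
with $\min\emptyset=+\infty$. For $j=1,\dots,J$ successively, define
$$U_j=\{t\in T_k:\ \inf_A(G_t+W_{j-1})\ge3j+3\}$$
and choose $R_j\subset U_j$ by Lemma 1. The sets $U_j$ decrease, and no point reached from $R_j$ belongs to $U_{j+1}$. Hence $\nu(U_j)\le2^{1-j}\nu(T_k)$. Set
$$w_k=\eta_k\min\{H_k,W_J\}.$$
If $j\geq1$ and $\lambda_k(t)\ge3j+3$, then $j\le J$ and $t\in U_j$. Therefore
$$\nu\{\lambda_k\ge3j+3\}\le2^{1-j}\nu(T_k)\qquad(j\ge1).\tag{2}$$

Let $t\in R_j$, $0\le j\le J$. Evaluation at $x_t^k$ gives $\lambda_k(t)\le3j+1$. So a point $z$ satisfying the premise of (1) for $t$ has
$$G_t(z)+w_k(z)/\eta_k<3j+3\le H_k .$$
Thus $G_t(z)+3i+\psi_s(z)<3j+3$ for some $s\in R_i$ with $i\le j$. The case $i<j$ is excluded because $t\in U_j$. Hence $i=j$ and $s\to t$, so $s=t$ and $\psi_t(z)<3$. This proves (1) for every element of $\bigcup_jR_j$.

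Let $P_k\supset R_0$ be a maximal subset of $\bigcup_jR_j$ whose points $x_s^k$ are at mutual distances at least $3r_k$. This completes the construction. Note that
$$\lambda_k(s)\le1\quad\text{for }s\in P_{k-1}.\tag{3}$$

*Step 2: the cumulative increase.* Since $\lambda_k(t)\le\lambda_k(\pi t)+2$ and $\theta^3<2$, inequality (2) yields
$$\int\theta^{\Lambda_k}d\mu\le\theta^2\int\theta^{\lambda_k}d\nu\le C_2\int\theta^{\Lambda_{k-1}}d\mu ,$$
where $C_2\geq1$. Hence the left side is at most $C_2^k$. On a closed ball of radius $\eta_k$, the function $\Lambda_k$ differs from its value at the centre by at most $2\sum_{i\le k}\eta_k/\eta_i<3$. It follows that $\theta^{\Lambda_k(t)-3}(2C_1)^{-k}\le C_2^k$, and so
$$\Lambda_k(t)\le C_3k\qquad\text{for all }t\in T,\ k\ge k_0.\tag{4}$$

*Step 3: proof of* (a) *and* (b). Put $g=\sum_kw_k$. The series converges uniformly, and $0\le g\le\varepsilon$ for large $k_0$. Moreover, $V(t):=\inf_A(F_t+g)=\lim_kV_k(t)$.

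For $s\in P_k$, (3) gives $V(s)-V_{k+1}(s)\le\eta_k/3$. By (1),
$$Z_s(\eta_k/2)\subset B(x_s^k,r_k).$$
For any $t\in T$ and $z\in Z_t(\eta_k)$, (4) gives, for large $k_0$,
$$w_k(z)\le g(z)-g_k(z)\le V(t)-V_k(t)+\eta_k\le(2C_3k+1)\eta_k<H_k\eta_k .$$
So $z$ lies within $\rho_k$ of a point $x_s^k$ with $s\in\bigcup_jR_j$. By maximality, it lies within $\rho_k+3r_k$ of such a point with $s\in P_k$.

Given a small $\delta$, choose $k$ with $\eta_{k+1}/2<\delta\le\eta_k/2$ and take $P=P_k$. Since $\rho_k+3r_k=O(\omega(\delta))$, both assertions follow.

*Step 4: the Lipschitz constant.* Put $u_i=w_i+\eta_i$. By construction, $\log u_i$ is $(\log4)/r_i$-Lipschitz. Hence the local Lipschitz constant of $w_i$ at $z\in X$ is at most $(\log4)u_i(z)/r_i$. It is zero unless $z$ is within $\rho_i$ of some $x_t^i$, $t\in T_i$.

Fix $n$ and $z$. Let $k<n$ be the largest index for which $\|z-x\|\le\rho_k$ for some $x=x_t^k$, $t\in T_k$. If there is no such index, $g_n$ is constant near $z$. Otherwise it suffices to bound $\sum_{k_0\le i\le k}u_i(z)/r_i$.

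For $i<k$ we have
$$w_i(x)\le g_k(x)-g_i(x)\le V_k(t)+\eta_k-V_i(t)\le\eta_i+\sum_{l\ge i}\lambda_l(t)\eta_l .$$
If $r_i\ge\rho_k$, then $i<k$ and $u_i(z)\le4u_i(x)$. Using $\sum_{k_0\le i\le l}1/r_i\le3/(2r_l)$, we obtain
$$\sum_{i:\ r_i\ge\rho_k}\frac{u_i(z)}{r_i}\le8\sum_{i\ge k_0}\frac1{a_i}+6\sum_{l\ge k_0}\frac{\lambda_l(t)}{a_l}.$$
By (4) and summation by parts, the last sum is at most $C_3\bigl(k_0/a_{k_0}+\sum_{l>k_0}1/a_l\bigr)$. So the right side tends to zero as $k_0\to\infty$, uniformly in $t$.

The remaining indices $i\le k$ satisfy $3^{k-i}<\log_4(1+H_k)$. There are $O(\log\log k)$ of them, and each contributes at most $(H_i+1)/a_i=O(1/\log k)$.

Consequently, for large $k_0$, every $g_n$ has local Lipschitz constant at most $\varepsilon$ at every point of $X$. Thus $g_n$ and $g$ are $\varepsilon$-Lipschitz. ∎

## 3. Weak sharpness and almost Lipschitz continuity of solution sets

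Let $B_Y$ be the open unit ball of $Y$, and let $d_H$ be the Hausdorff distance. Fix $e\in Y$ with $e+B_Y\subset\mathcal K$, so that $y\le\|y\|e$ for all $y$. We call $f:A\to Y$ *lower semicontinuous* if all the sets $\{z\in A:f(z)\le y\}$ are closed.

**Definition 1** (Bednarczuk, 2007) *Let $S=S(A,h)$ and $\alpha\in E(A,h)$. The set $S$ is* $\alpha$-weak sharp *with constant $\tau>0$ if*
$$h(z)-\alpha\notin\tau d(z,S)B_Y-\mathcal K\quad\text{for }z\in A\setminus S .$$
*It is* $S_\alpha$-weak sharp *if this holds with $S$ replaced by $S_\alpha=A\cap h^{-1}(\alpha)$.*

**Definition 2** *A problem $(A',h')$ with $A'\subset X$ is a* $\delta$-perturbation *of $(A,h)$ if every point of either feasible set has a partner in the other. Here $z\in A$ and $z'\in A'$ are* partners *if $\|z-z'\|\le\delta$ and $\|h(z)-h'(z')\|\le\delta$.*

*For $p\ge0$, the problem $(A,h)$ is* $p$-stable *if there is $C$ such that*
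$$d_H\bigl(S(A',h'),S(A,h)\bigr)\le C\delta\log^p(1/\delta)$$
*for all small $\delta$ and all $\delta$-perturbations satisfying* (DP).

**Theorem 1** *Let $f:A\to Y$ be lower semicontinuous, and let $f(A)$ have finite box dimension. For every $\varepsilon>0$ there is a $2\varepsilon$-Lipschitz function $g:X\to\mathbb R$ such that $h=f+ge$ and $S=S(A,h)$ have the following properties.*

(i) *The set $S$ is nonempty and relatively compact, and $0\le g\le\varepsilon+\varepsilon d(\cdot,S)$. For every $z\in A$ there is $x\in S$ with*
$$h(x)+\varepsilon d(z,S)e\le h(z).\tag{5}$$
*In particular,* (DP) *holds, and $S$ is $\alpha$-weak sharp with constant $\varepsilon$ for every $\alpha\in E(A,h)$.*

(ii) *For every $\delta$-perturbation, with solution set $S'$,*
$$d(z',S)\le(1+2/\varepsilon)\delta\quad\text{for all }z'\in S'.$$

(iii) *There is $C$ such that, for all small $\delta$ and every $\delta$-perturbation satisfying* (DP),
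$$d(x,S')\le C\omega(\delta)\quad\text{for all }x\in S.$$
*Hence $(A,h)$ is $p$-stable for every $p>1$.*

(iv) *If $\dim Y=m<\infty$, then $S$ has upper box dimension at most $m-1$.*

*Proof.* We use the scalarization $\varphi(y)=\min\{\lambda\in\mathbb R:y\le\lambda e\}$ of Gerth and Weidner (1990). It is monotone and $1$-Lipschitz, and $\varphi(y+\lambda e)=\varphi(y)+\lambda$.

Apply Proposition 1 to $T=f(A)$ and the lower semicontinuous functions $F_t=\varphi(f-t)$. Denote the resulting function by $g_0$, and put $h_0=f+g_0e$ and $S=S(A,h_0)$. Then $F_t+g_0=\varphi(h_0-t)$.

(i) By (a), every minimizing sequence of $F_t+g_0$ is totally bounded. Hence each $Z_t(0)$ is nonempty and compact. Also by (a), $\bigcup_tZ_t(0)$ is relatively compact.

If $x_0\in Z_t(0)$, the closed set $\{x\in A:h_0(x)\le h_0(x_0)\}$ lies in $Z_t(0)$, so it is compact. By Zorn's lemma it contains an element of $S$. In particular, $Z_t(0)\cap S\neq\emptyset$.

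Given $z\in A$, take $t=f(z)$. Then $F_t+g_0$ differs from $\varphi(h_0-h_0(z))$ by a constant, so every $x_0\in Z_t(0)$ satisfies $h_0(x_0)\le h_0(z)$. Thus $(A,h_0)$ has (DP). If $z\in S$, then $\varphi(h_0-h_0(z))\ge0$ on $A$, so $z\in Z_{f(z)}(0)$. Therefore $S$ is relatively compact.

Put $g=g_0+\varepsilon d(\cdot,S)$. We have $h\ge h_0$, with equality on $S$. Together with (DP) for $h_0$, this gives $S(A,h)=S$ and (5).

Suppose that $h(z)-\alpha\in\varepsilon d(z,S)B_Y-\mathcal K$ with $\alpha\in E(A,h)$. If $d(z,S)>0$, then (5) gives $h(x)\le\alpha-\lambda e$ for some $\lambda>0$, which is impossible. So $d(z,S)=0$ and $h(z)\le\alpha$, whence $z\in S$.

(ii) Let $z$ be a partner of $z'\in S'$. Choose $x$ by (5), and let $x'$ be a partner of $x$. Then
$$h'(x')\le h'(z')+(2\delta-\varepsilon d(z,S))e .$$
Since $z'$ is a solution, $d(z,S)\le2\delta/\varepsilon$.

(iii) Use Proposition 1 with $2\delta$ in place of $\delta$. Given $x\in S$, assertion (a) provides $s\in P$ with $x\in B(x_s,C\omega(2\delta))$. Choose $y\in Z_s(0)\cap S$ and a partner $y'$ of $y$. By (DP) there is $z'\in S'$ with $h'(z')\le h'(y')$. A partner $z$ of $z'$ satisfies
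$$h_0(z)\le h(z)\le h(y)+2\delta e=h_0(y)+2\delta e .$$
So $z\in Z_s(2\delta)$, and (b) gives $\|x-z'\|\le2C\omega(2\delta)+\delta$.

(iv) Take points of $S$ at mutual distances at least $4C\omega(\delta)$, and assign an index $s\in P$ to each by (a). By (b), the corresponding sets $Z_s(\delta)$ are pairwise disjoint. If $\|s-s'-\lambda e\|\le\delta/2$ for some real $\lambda$, then $Z_s(0)\subset Z_{s'}(\delta)$. Hence the assigned indices are $\delta/2$-separated in $Y/\mathbb Re$. They lie in a bounded set, so their number is $O(\delta^{1-m})$. Since $\log\omega(\delta)/\log\delta\to1$, the claim follows. ∎

Every complete metric space is isometric to a closed subset of a Banach space, so Theorem 1 has the metric generality of Ekeland's principle. It also applies to the parametric problems of Bednarczuk (2007), with no sharpness assumption on any of them.

**Corollary 1** *In Theorem 1, suppose that $f$ is Lipschitz on $X$. Let $A(u)\subset X$, with $u$ in a normed space, satisfy $d_H(A(u),A)\le L\|u-u_0\|$. Suppose that $(A(u),h)$ has* (DP) *for $u$ near $u_0$, as it does when $A(u)$ is compact. Then, as $u\to u_0$, $u\neq u_0$,*
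$$d_H\bigl(S(A(u),h),S(A,h)\bigr)+d_H\bigl(E(A(u),h),E(A,h)\bigr)=O\bigl(\omega(\|u-u_0\|)\bigr).$$

*Proof.* The map $h$ is Lipschitz, so $(A(u),h)$ is a $\delta$-perturbation with $\delta$ a fixed multiple of $\|u-u_0\|$. Apply (ii) and (iii), and then take images under $h$. ∎

## 4. Necessity of the logarithm

In this section $\mathcal K=\mathbb R^m_+$, all norms are maximum norms, $e=(1,\dots,1)$ and $\varepsilon=10^{-3}$. The added function may now be vector-valued.

**Theorem 2** *In each of the following cases there are a compact set $A$ and a continuous $f:A\to\mathbb R^m$ such that the assertion holds for $h=f+g$, for every $\varepsilon$-Lipschitz $g:X\to\mathbb R^m$.*

(i) *For any $m\ge3$ and $X=c_0$: the problem $(A,h)$ is not $1$-stable.*

(ii) *For $m=2$ and $X=c_0\times\mathbb R$: the problem $(A,h)$ is not $p$-stable for any $p<1$.*

(iii) *For $m=3$, $X=\mathbb R^3$ and $f$ linear: there are compact sets $A_n$ with $d_H(A_n,A)\le\delta_n\to0$ such that neither*
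$$d_H(S(A_n,h),S(A,h))\quad\text{nor}\quad d_H(E(A_n,h),E(A,h))$$
*is $O(\delta_n\log^{1/2}(1/\delta_n))$. Moreover, $S(A,h)$ is not $S_\alpha$-weak sharp with one constant for all $\alpha\in E(A,h)$.*

By (iii), both the sharpness hypothesis and the conclusion of Theorem 1 of Bednarczuk (2007) can fail throughout a Lipschitz neighbourhood of a linear objective.

The sets we use are variants of the graphs of Laakso (2002) and Lang and Plaut (2001). The idea of forcing a slope to grow from scale to scale appears in those papers and in Burago and Kleiner (1998).

### The construction

We treat two models together. Let $M_k$ be positive multiples of $100$. Put $N_k=M_k$ in model I and $N_k=M_k^2$ in model II. Independently of the notation of Section 2, set
$$\ell_1=1,\qquad\eta_k=\ell_k/N_k,\qquad r_k=M_k\eta_k,\qquad\ell_{k+1}=\eta_k/100 .$$

Write points of $\mathbb R^3$ as $(s,y,w)$. *Edges* of level $k$ will be segments of length $\ell_k$ parallel to the $s$-axis. The only edge of level $1$ is the *base* $[0,1]\times\{0\}\times\{0\}$.

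Each edge $I$ of level $k$ carries segments called *stairs*. With the left end of $I$ as origin and the index $k$ omitted, they are:

- in model I, the single segment $[20\eta,\ \ell-20\eta]\times\{r\}\times\{2\eta\}$;
- in model II, the segments $[\ell/2+jr,\ \ell/2+(j+1)r-20\eta]\times\{r\}\times\{-j\eta\}$, for integers $|j|\le M/10$.

Cut $I$ and its stairs into segments of length $\ell_{k+1}$. These are the *lower* and the *upper children* of $I$, respectively, and they are the edges of level $k+1$.

Let $A(I)$ be the closure of the union of $I$ and all its descendants. Let $A^0(I)$ and $A^1(I)$ be the unions of the sets $A(J)$ over the lower and the upper children $J$. Let $A$ be the set $A(\text{base})$.

For $z\in A(I)$, let $z_I$ be the point of $I$ with the same $s$-coordinate, and let $\sigma_I(z)$ be the distance in $s$ from $z$ to the nearer end of $I$. The $w$-displacement of each stair is at most a tenth of its distance in $s$ from the ends of $I$. Summing over generations gives
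$$0\le y(z)-y(z_I)\le2r_k,\qquad|w(z)-w(z_I)|\le\sigma_I(z)/10 .\tag{6}$$

If $\sigma_I(z)=0$, then $z$ is an endpoint of $I$, because only lower children reach the ends. By (6), $A^0(I)$ and $A^1(I)$ are disjoint. By induction, the sets $A(I)$ of distinct edges of one level meet at most in a common endpoint. Hence every $A^1(I)$ is open and closed in $A$.

In model II we use the norm of $\mathbb R^3$. In model I we embed $A$ in $c_0$ by
$$z\mapsto(s(z),\theta_1(z),\theta_2(z),\dots),$$
where $\theta_k=\sigma_I$ on $A^1(I)$ for each edge $I$ of level $k$, and $\theta_k=0$ elsewhere. This map is continuous. It is injective, because two distinct points with the same $s$-coordinate lie in $A^0(I)$ and $A^1(I)$ for some $I$. In model I all distances refer to this embedding, and $y,w$ remain continuous functions on $A$.

Write $\Delta$ for the value of a function at $z$ minus its value at $x$. The following facts hold in both models, for an edge $I$ of level $k$. If $z,x$ both lie on $I$, or both on stairs of $I$, then $\|z-x\|=|\Delta s|$. Next,
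$$\|z-z_I\|\le\min\{\sigma_I(z),2r_k\}\qquad\text{for }z\in A(I).\tag{7}$$
In model II this follows by summing over generations. In model I, the coordinates $\theta_i$ with $i<k$ agree at $z$ and $z_I$. Those with $i\geq k$ vanish at $z_I$ and are at most $\sigma_I(z)\le r_k/2$ at $z$. Finally, for $z\in A^1(I)$ and $x\in A^0(I)$,
$$\Delta y\ge r_k/2,\qquad20\eta_k\le\|z-x\|\le|\Delta s|+4r_k .\tag{8}$$

Call $z,x$ *aligned* if $|\Delta w|\le|\Delta s|/10$ and $\|z-x\|\le2|\Delta s|$. By (6) and (7), this holds in two situations:

- $z\in A(J)$ and $x$ is an endpoint of $J$;
- $z\in A(J)$ and $x\in A(J')$, where $J\neq J'$ are both lower or both upper children of one edge.

For the second, note that $\sigma_J(z)+\sigma_{J'}(x)$ plus the gap in $s$ between $J$ and $J'$ is at most $|\Delta s|$. The $w$-coordinates of $J$ and $J'$ differ by at most a twentieth of that gap.

Given $\varepsilon$-Lipschitz real functions $g_2,g_3$ on $A$, put
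$$u=-s+g_2,\qquad v=s-w+g_3 .$$
For distinct aligned points, $\Delta u$ and $\Delta v$ are nonzero and have opposite signs.

**Lemma 2** *Let $I_*$ be an edge of level $n$ contained in the base, and let $\sum_{k=n}^{n'}1/N_k\ge1$. There are $k\in[n,n']$, an edge $I\subset A(I_*)$ of level $k$, and a midpoint $x$ of a stair of $I$ with the following properties.*

(a) *Every $z\in A\setminus\{x\}$ satisfies one of these conditions:*

- (a1) *$z$ and $x$ are aligned;*
- (a2) *$z\in A^1(I')$ and $x\in A^0(I')$ for an edge $I'$ of level at most $k$;*
- (a3) *$\max\{\Delta u,\Delta v\}\ge\eta_k/10$.*

(b) *Every $z\in A\cap B(x,r_k/4)$ lies in $A^1(I)$, and there is $z'\in I$ with*
$$u(z')=u(z),\qquad v(z')\le v(z)+5\eta_k,\qquad\|z'-x\|\ge r_k/2 .$$

*Proof.* For an edge $I$ with left end $a$ and right end $b$, define
$$\kappa(I)=\frac{v(b)-v(a)}{u(a)-u(b)}\in[1-3\varepsilon,1+3\varepsilon],\qquad L_I=v-v(a)+\kappa(I)(u-u(a)).$$
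Then $L_I(a)=L_I(b)=0$, and $L_I+w$ is $6\varepsilon$-Lipschitz.

Omit the index of the level of $I$. By (6) and (7), the oscillation of $L_I$ on $A(J)$ is at most $\eta/100$ for each child $J$. Call $J$ *admissible* if it is a lower child, or if it is an upper child and
$$\sup_{A(J)}L_I\le\inf_{A^0(I)}L_I-\eta/4 .$$

Suppose that all admissible children satisfy
$$\kappa(J)\le\kappa(I)+1/(20N).\tag{9}$$
The increment of $L_I$ along a child $J$ is $\kappa(J)-\kappa(I)$ times the decrease of $u$ along $J$. So along any row of consecutive admissible children, $L_I$ increases by at most $(1+\varepsilon)\ell/(20N)\le\eta/10$. Applying this from $a$ and towards $b$, we get
$$|L_I|\le\eta/5\quad\text{on }A^0(I).$$
Consequently, an upper child is admissible whenever $L_I\le-\eta/2$ at its left end.

We claim that some stair has $L_I\le-\eta$ at its left end and $L_I\ge-3\eta$ at its right end. In model I, the ends of the stair are within $40\eta$ of $a$ and $b$, so both values differ from $-2\eta$ by at most $0.24\eta$.

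In model II, the value at the left end of stair $j$ differs from $j\eta$ by at most $\eta/5+6\varepsilon r$. It is below $-\eta$ for the first stair and above $-\eta$ for the last. Choose $j$ such that it is at most $-\eta$ for stair $j$ and exceeds $-\eta$ for stair $j+1$. Across the gap between these stairs, $L_I$ changes by at most $\eta+120\varepsilon\eta$. This proves the claim.

Moving along that stair from the left, we see inductively that $L_I\le-0.9\eta$ at the endpoints of its children and that all these children are admissible. Comparison with the right end then gives $L_I\ge-4\eta$ on their sets $A(J)$.

Now start at $I_*$, and pass to an admissible child violating (9) for as long as there is one. The values of $\kappa$ lie in an interval of length $6\varepsilon<1/20$. So the process stops at an edge $I$ of some level $k\le n'$. Let $x$ be the midpoint of the stair just found. It is an endpoint of an admissible child $J$ of $I$. We thus have a chain of edges from the base to $J$, each an admissible child of its predecessor.

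(a) If $z\in A(J)$, then (a1) holds. Otherwise let $I'$ be the last edge of the chain with $z\in A(I')$. If $z$ and $x$ both lie in $A^0(I')$, or both in $A^1(I')$, then (a1) holds. If $z\in A^1(I')$ and $x\in A^0(I')$, then (a2) holds. In the remaining case, admissibility gives $\Delta v+\kappa(I')\Delta u\ge\eta_k/4$, which implies (a3).

(b) Let $z\in A\setminus A(I)$, and choose $I'$ as above. Either $s(z)$ is outside the interior of the $s$-range of $I$, or (8) applies to $I'$. In both cases $\|z-x\|\ge r_k/4$. Also $d(x,A^0(I))\ge r_k/2$, as the coordinate $\theta_k$ shows in model I and the coordinate $y$ in model II. The chosen stair is longer than $r_k/2$. So every $z\in A\cap B(x,r_k/4)$ belongs to $A(J')$ for a child $J'$ on that stair.

Such a point $z$ is aligned with both ends of $I$, so $u(b)<u(z)<u(a)$. Choose $z'\in I$ with $u(z')=u(z)$. Then $v(z')-v(z)=L_I(z')-L_I(z)\le5\eta_k$. ∎

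*Proof of Theorem 2.* For (i) use model I, and for (iii) use model II. In both choose $N_k$ of the order of $k\log k\log\log k$ for large $k$. Then
$$\sum_k1/N_k=\infty,\qquad \log(1/\eta_k)=O(k\log k),\qquad N_k/\log(1/\eta_k)\to\infty .\tag{10}$$
Put
$$f=(s+y,\ -s,\ s-w).$$
If $m>3$, repeat the first component. Thus $h_2=u$ and $h_3=v$.

Let $z\in A^1(I')$ and $x\in A^0(I')$, with $I'$ of level $i$. By (8),
$$\max\{\Delta h_1,\Delta h_2\}\ge\max\{|\Delta s|,r_i/4\}-\varepsilon(|\Delta s|+4r_i)>0 .\tag{11}$$
The same holds for each repeated component in place of $h_1$.

Apply Lemma 2 with $n$ arbitrarily large. By (a) and (11), the resulting point $x$ is a solution of $(A,h)$. For the points $z,z'$ in (b) we have $h_2(z')=h_2(z)$. So (11), applied to $z$ and $z'$, gives
$$h(z')\le h(z)+5\eta_ke .\tag{12}$$
Let $\chi:X\to[0,1]$ be continuous, equal to $1$ on $B(x,r_k/4)$ and to $0$ outside $B(x,r_k/2)$.

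(i) The problem $(A,h+6\eta_k\chi e)$ is a $6\eta_k$-perturbation, and it has (DP) by compactness. By (12), it has no solution in $B(x,r_k/4)$. Since $r_k/\eta_k=N_k$, (10) shows that $(A,h)$ is not $1$-stable.

(iii) The vector $\xi=(-1,2,-2)$ satisfies $f(\xi)=e$. Put
$$A_n=\{z+7\eta_k\chi(z)\xi:\ z\in A\},\qquad\delta_n=14\eta_k .$$
For $z\in A\cap B(x,r_k/4)$ we have $h(z+7\eta_k\xi)\ge h(z)+6\eta_ke$, while the point $z'$ belongs to $A_n$. By (12),
$$d(x,S(A_n,h))\ge r_k/4-14\eta_k .$$
Here $r_k/\eta_k=N_k^{1/2}$, so (10) proves the assertion about solutions. Since $\|f^{-1}\|\le2$, the map $h$ is bi-Lipschitz on $\mathbb R^3$. This gives the assertion about efficient points.

For $\alpha=h(x)$ we have $S_\alpha=\{x\}$. By (12) with $z=x$, a constant of $S_\alpha$-weak sharpness is at most $10/M_k$, and this tends to zero.

(ii) Use model I with $N_k=100k$. We replace the first objective by a family of nearly coincident copies of parts of $A$.

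Fix an integer $c$ such that $n'=cn$ satisfies the hypothesis of Lemma 2 for every $n$. For $n\ge2$, let $I_n$ be the edge of the base with $s$-range $[2\ell_n,3\ell_n]$. For $z\in A(I_n)$, let $y_n(z)$ be the $y$-coordinate of an edge $J$ of level $n'+1$ with $z\in A(J)$. This defines a continuous function with at most $2^{n'}$ values. For each value $j$, form the *sheet*
$$\{z\in A(I_n):\ y_n(z)\le j\}\times\{\zeta_{n,j}\},$$
where the $\zeta_{n,j}$ are distinct numbers in $(0,\eta_{n'})$. Let $\tilde A\subset c_0\times\mathbb R$ consist of all the sheets and the origin. This set is compact, and each sheet is open in it.

Since $\ell_n\le1/(n-1)!$, we have $\sum_n2^{n'}\ell_n<\infty$. So there are numbers $b_{n,j}$, tending to zero as $n\to\infty$, such that the intervals $(b_{n,j}-10\ell_n,\ b_{n,j}+10\ell_n)$ are pairwise disjoint subsets of $(0,\infty)$. Define a continuous objective by $\tilde f(0)=0$ and
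$$\tilde f(z,\zeta_{n,j})=\bigl(-s(z)-b_{n,j},\ \ s(z)-w(z)+b_{n,j}\bigr).$$

Let $\tilde h=\tilde f+\tilde g$, where $\tilde g$ is $\varepsilon$-Lipschitz. We may assume $\tilde g(0)=0$. On each sheet, $\tilde h$ is within $4\ell_n$ of $(-b_{n,j},b_{n,j})$. Hence its values there are incomparable with its values elsewhere on $\tilde A$.

Fix $n$. The sheet with the largest $j$ is a copy of all of $A(I_n)$. Let $(g_2,g_3)$ be the restriction of $\tilde g$ to this sheet, extended to $A$ with the same Lipschitz constant. On every other sheet with index $n$, $\tilde g$ differs from $(g_2,g_3)$ by at most $\varepsilon\eta_{n'}$. Apply Lemma 2 with $I_*=I_n$, and put $\tilde x=(x,\zeta_{n,j})$ with $j=y_n(x)$.

The point $\tilde x$ is a solution. To see this, consider another point $(z,\zeta_{n,j})$ of its sheet. In case (a1), the two values are incomparable because $\tilde g$ is $\varepsilon$-Lipschitz on the sheet. Case (a2) cannot occur, because it implies $y_n(z)>j$. In case (a3), the margin $\eta_k/10$ exceeds the error $2\varepsilon\eta_{n'}$.

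Finally, let $(z,\zeta)\in\tilde A\cap B(\tilde x,r_k/4)$. By (b), $z\in A^1(I)$, so this point lies in a sheet with index $n$. The point $z'$ from (b) has $y_n(z')\le y_n(z)$, so $(z',\zeta)$ lies in the same sheet. Moreover,
$$\tilde h(z',\zeta)\le\tilde h(z,\zeta)+(5+2\varepsilon)\eta_ke .$$
As in (i), a $6\eta_k$-perturbation removes all solutions from $B(\tilde x,r_k/4)$. Now $r_k/\eta_k=100k$ and $\log(1/\eta_k)=O(k\log k)$. Since $k\ge n$ is arbitrarily large, $p$-stability fails for every $p<1$. ∎

For bounded lower semicontinuous problems in $\mathbb R^m$, the infimum of the exponents $p$ that can always be achieved is therefore $0$ for $m=1$ and $1$ for every $m\ge2$. Two questions are left open. We do not know whether $p=1$ itself can always be achieved when $m=2$. For Lipschitz objectives we have not determined the critical exponent; when $m=3$, Theorems 1 and 2 place it in $[1/2,1]$.
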